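# The Price of Fairness at the Time of Decision for Arbitrary Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that learns prices, salaries or loan terms sets a precedent with every decision. Envy-freeness at the time of decision (EFTD) forbids treating anyone worse than a comparable person was treated earlier, up to a given slack. Its cost has been studied for finitely many groups. We determine it for individuals drawn from an arbitrary, unknown population, whose costs are smooth and strongly convex in the decision and depend arbitrarily on the individual.

For every slack function satisfying the triangle inequality, including all metrics and partial orders, we give a formula for the minimax regret that is tight up to logarithmic factors. The same formula holds if fairness is required only within each period, so honoring all precedents is essentially free. Fairness itself is not always free. With $d$ features, the optimal regret is $\tilde\Theta(T^{(d+2)/(d+4)})$ for $d\le 2$ and $\tilde\Theta(T^{d/(d+1)})$ for $d\ge 2$. Unconstrained algorithms do polynomially better exactly when $d\ge 3$. Our algorithm repeatedly moves to the pointwise minimum of all statistically plausible policies. We show that taking this minimum loses only a logarithmic factor.

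## 1 Introduction

Learning a good decision rule requires experiments, and in societal applications each experiment is somebody's treatment. Gupta and Kamble [10] proposed that decisions may become more generous over time, but must be individually fair relative to the past. Salem, Gupta and Kamble [17] developed this idea into EFTD. They gave algorithms with $\tilde O(\sqrt T)$ regret for a fixed number of groups with unknown convex costs.

As a motivating example, consider a lender who sees each applicant's income, debt and credit history. There are no natural groups, and no two applicants need be alike. A generous offer to one applicant permanently raises the least admissible offer to all similar applicants, including kinds of applicants the lender has never met. The lender must learn an entire function while approaching it from below everywhere.

Existing guarantees do not cover this lender. The analysis in [10] has finitely many types and finitely many candidate utility models. The bound in [17] grows with the number of groups, and its constants depend on the slacks. Chen [3] lists the combination of contexts with monotone decisions as an open problem. We therefore ask: *given any rule for comparing individuals, what does it cost to learn while respecting that rule at the time of each decision?*

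### 1.1 Modeling envy-freeness among individuals

Individuals have types in a standard Borel space $\mathcal C$. Decisions lie in $[0,1]$, and individuals prefer higher ones. A *slack function* is a measurable map $s:\mathcal C^2\to[0,\infty)$ satisfying
$$s(c,c)=0,\qquad s(c,c'')\le s(c,c')+s(c',c'').$$
It is known to the algorithm and need not be symmetric. A measurable policy $u:\mathcal C\to[0,1]$ is *fair* if $u(c)\ge u(c')-s(c,c')$ for all $c,c'$. We write $\Pi$ for the set of fair policies, and $\Pi(A)$ for the fair policies on a subset $A$.

In each period $t=1,\dots,T$, a type $c_t$ is drawn independently from an unknown distribution $\mu$. The algorithm sees $c_t$, chooses $x_t\in[0,1]$, and observes the noisy cost $Y_t=f(c_t,x_t)+\xi_t$.

**Definition 1.1.** An algorithm satisfies *EFTD* if, almost surely,
$$x_t\ge x_{t'}-s(c_t,c_{t'})\qquad\text{for all }t'\le t.$$
It is *statically fair* if in each period it posts a fair policy before seeing $c_t$, and then follows that policy.

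Static fairness places no restriction across periods. An algorithm that posts a pointwise nondecreasing sequence of fair policies satisfies both conditions.

**Objective.** Let $F(u)=\int f(c,u(c))\,d\mu(c)$. The regret of an algorithm is
$$\mathbb E\sum_{t=1}^T f(c_t,x_t)-T\inf_{u\in\Pi}F(u).$$

### 1.2 Overview of results

Fix $\alpha\in(0,1]$, and write $f'$ for the derivative in $x$.

**Assumption 1.1.** The cost $f$ is measurable and $|f|\le1$. Each $f(c,\cdot)$ is $\alpha$-strongly convex and $1$-smooth, with $f'(c,0)\le 0\le f'(c,1)$. The noise $\xi_t$ is drawn afresh from a law depending only on $(c_t,x_t)$, which satisfies $\mathbb E e^{\tau\xi_t}\le e^{\tau^2/2}$ for all real $\tau$.

The unit constants are a normalization. Nothing is assumed about $\mu$, or about how costs vary between types. In particular, the fairness constraints may bind at the optimum.

Let $R^{\rm EFTD}(T)$, $R^{\rm stat}(T)$ and $R^{\rm free}(T)$ be the minimax regrets over these instances for EFTD, statically fair and arbitrary algorithms. All three use the same fair benchmark.

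**Definition 1.2.** A family $(c_1,x_1),\dots,(c_m,x_m)$ in $\mathcal C\times[0,1-\epsilon]$ is *$\epsilon$-free* if
$$x_i\ge x_j+\epsilon-s(c_i,c_j)\qquad\text{for all }i\ne j.$$
Let $D(\epsilon)$ be the supremum of the sizes of such families.

In an $\epsilon$-free family the types are distinct, and each $c_i$ can fairly receive $x_i$ or $x_i+\epsilon$ whatever is chosen for the others. Thus $D$ is the fat-shattering dimension [15] of $\Pi$. Define
$$\rho(T)=\sup_{0<\epsilon\le1}\ \min\left\{\epsilon,\ \Big(\frac{\epsilon^2D(\epsilon)}{T}\Big)^{1/3},\ \Big(\frac{D(\epsilon)}{T}\Big)^{1/2}\right\}.\tag{1}$$

**Theorem 1.1.** *There is a constant $C$, depending only on $\alpha$, such that for every slack function and every $T\ge C$,*
$$\frac{T\rho(T)}{C\log^2T}\ \le\ R^{\rm EFTD}(T),\ R^{\rm stat}(T)\ \le\ C\,T\rho(T)\log^4T.$$

Hence no slack function makes fairness relative to the past cost more than a polylogarithmic factor over static fairness. Our second result compares both with unconstrained learning.

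**Theorem 1.2.** *Let $\mathcal C=[0,1]^d$ and $s(c,c')=\|c-c'\|_\infty$. Up to logarithmic factors and constants depending on $\alpha$ and $d$, the minimax regrets are as follows.*

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Unconstrained | $T^{3/5}$ | $T^{2/3}$ | $T^{5/7}$ | $T^{1-1/d}$ |
| Statically fair | $T^{3/5}$ | $T^{2/3}$ | $T^{3/4}$ | $T^{1-1/(d+1)}$ |
| EFTD | $T^{3/5}$ | $T^{2/3}$ | $T^{3/4}$ | $T^{1-1/(d+1)}$ |

The conclusion of [17], that EFTD leaves the regret rate unchanged, therefore extends to individuals with one or two features and fails from three features on.

*Organization.* Section 2 gives applications and Section 3 reviews related work. Section 4 presents the algorithm. Section 5 treats lower bounds and unconstrained learning, and Section 6 lists open problems. Proofs not given in the text are in the Appendix.

*Notation.* Let $L=\log T$. The letter $C$ denotes constants depending only on $\alpha$, and also on $d$ in statements about the cube. We assume $T\ge C$ throughout. We write $\mu(\psi)=\int\psi\,d\mu$ and $\|\psi\|^2=\mu(\psi^2)$, and $f'(u)$ for the function $c\mapsto f'(c,u(c))$. The set $\Pi$ is convex and closed under pointwise minima $\wedge$ and maxima $\vee$. It is also closed under adding a constant and clipping to $[0,1]$.

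## 2 Applications

1. **Personalized pricing and lending.** If $s$ is a metric, fairness is the Lipschitz condition of Dwork et al. [9]. Adding the inequalities for $(i,j)$ and $(j,i)$ in Definition 1.2 gives $s(c_i,c_j)\ge\epsilon$. Conversely, any such types form a free family with $x_i=0$. So $D(\epsilon)$ is exactly the packing number. If $D(\epsilon)\asymp\epsilon^{-d}$, then $\rho(T)\asymp T^{-2/(d+4)}$ for $d\le2$, attained at $\epsilon\asymp T^{-1/(d+4)}$. For $d\ge2$ we get $\rho(T)\asymp T^{-1/(d+1)}$, attained at $\epsilon\asymp T^{-1/(d+1)}$.

2. **Pay by qualification.** Suppose nobody may be offered less than a less qualified candidate was offered earlier. For a partial order $\succeq$, set $s(c,c')=0$ if $c\succeq c'$, and $s(c,c')=1$ otherwise. A chain contains at most $1/\epsilon$ members of a free family. By Dilworth's theorem, an order of width $W$ has $D(\epsilon)\le W/\epsilon$, so the regret is $\tilde O(W^{2/5}T^{3/5})$. For a real-valued merit score, $D(\epsilon)=\lfloor1/\epsilon\rfloor$ and the regret is $\tilde\Theta(T^{3/5})$.

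3. **Finitely many groups.** With $N$ types, $D\le N$ and the regret is $\tilde O(\sqrt{NT})$, however small the slacks or rare the groups. In the model of [17], all groups receive a decision in every period, and replacing slacks by shortest-path distances does not change the constraints. One can post our policy to all groups and use the feedback of one uniformly random group. Under Assumption 1.1 this gives regret $O(N^{3/2}\sqrt T\log^4T)$, with a constant independent of the slacks.

## 3 Related Work

*Temporal fairness.* The arrival model is that of Gupta and Kamble [10]. Asymmetric slacks and the convex bandit formulation are due to Salem, Gupta and Kamble [17]. They state a bound of $O(N^2\sqrt T\log^2T)$ under a Polyak–Łojasiewicz condition, which is weaker than the strong convexity assumed here. We use their observation that a secant step taken from a lagged point cannot overshoot the optimum of a smooth function. Without contexts, Chen [3] and Jia, Li and Ravi [13] showed that monotone decisions lead to regret $\tilde\Theta(T^{3/4})$ for Lipschitz unimodal rewards. For parametric demand, Jia, Li and Ravi [14] move to the most conservative plausible optimal price. Our algorithm applies that principle to functions.

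*Static fairness with contexts.* Chen, Simchi-Levi and Wang [5] study contextual pricing under a utility-fairness constraint. Xue et al. [21] obtain minimax rates for two-armed bandits with parametric rewards under a Lipschitz fairness constraint within each period. They find a phase transition in the dimension, and name fairness across time as a direction for future work.

*Continuous decisions with contexts.* Regret against Lipschitz policies, with no fairness constraint on the learner, is studied in [2, 11]. When costs are themselves regular in the context, Chen and Gallego [4] obtain the exponent $(d+2)/(d+4)$. For costs that are Lipschitz in the context, Akhavan et al. [1] obtain $(d+1)/(d+2)$ against the pointwise optimum. We assume no such regularity.

*Techniques.* Outputting the minimum of all consistent hypotheses is the closure algorithm for intersection-closed classes [12]. Proposition 4.1 is an analogue for noisy, misspecified, real-valued problems. Its proof uses backwards analysis [18], sample compression [16], chaining [7] and a theorem of Chvátal and Lovász [6]. The comparison of minimizers over a lattice follows Topkis [20]. Our hard instances are quadratics on which information must be paid for in regret, as in Shamir [19].

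## 4 A regret-optimal EFTD algorithm

An overshoot can never be undone, so each update must stay below the optimal policy at every type. It is not enough to estimate that policy and subtract a uniform error bound. Under a merit order, for instance, the optimal policy can jump, and no estimate is uniformly accurate. We first describe how the algorithm explores, and then how it updates.

### 4.1 Monotone exploration

Let $\delta=\sqrt{\rho(T)}$. The algorithm explores by raising everyone's decision by $\delta$. This preserves fairness. Its cost turns out to be of second order, even when the constraints bind.

> **Algorithm 1: Cautious Lattice Descent**
>
> Let $n_k=2\lceil(1+\alpha/2)^k\rceil$. Let $K$ be the least integer with $n_0+\dots+n_{K-1}\ge T$, and let $\eta=K\delta$. If $\eta>1/2$, play $0$ throughout. Otherwise set $u_0\equiv0$, and for $k=0,1,\dots$, until period $T$:
> 1. Post $u_k+k\delta$ for $n_k/2$ periods.
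> 2. Post $u_k+(k+1)\delta$ for $n_k/2$ periods.
> 3. Apply Algorithm 2 to this batch to obtain a fair policy $u_{k+1}$ with $u_k\le u_{k+1}\le1-\eta$.

The posted policies are fair and nondecreasing, whatever the observations. Note that $K\le CL$. For the rest of this section, assume $\eta\le1/2$.

Taking $\epsilon=1$ in (1) gives $\delta^2\ge T^{-1/2}$. Let $\epsilon_j=2^{-j}\delta$ for $0\le j\le J$, where $J$ is the last index with $\epsilon_J>\delta^2$. Then $\epsilon_J\le2\delta^2$ and $J+1\le L$. At each of these scales, the second or third term in (1) is at most $\delta^2$. In either case,
$$\epsilon_j^2D(\epsilon_j)\le T\delta^6.\tag{2}$$

### 4.2 The complexity of a change of policy

Let $A\subseteq\mathcal C$ be finite and $v,w\in\Pi(A)$. Let $D_\epsilon(v,w)$ be the largest size of an $\epsilon$-free family with $c_i\in A$ and
$$v(c_i)\le x_i\le w(c_i)-\epsilon.$$
This quantity is nonincreasing in $\epsilon$. It depends on $v$ and $w$ only through their values at types where $w>v$.

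An *anchor* in $A$ is a pair $(c',x)\in A\times\{0,1/T,\dots,1\}$. The *lower* and *upper envelopes* of a set of anchors are
$$c\mapsto 0\vee\max_{(c',x)}\big(x-s(c,c')\big),\qquad c\mapsto1\wedge\min_{(c',x)}\big(x+s(c',c)\big).$$
With no anchors, they are $0$ and $1$. By the triangle inequality, both are fair on all of $\mathcal C$. If $|A|\le T^3$, there are at most $T^{5\ell}$ envelopes of each kind with at most $\ell$ anchors.

**Lemma 4.1 (compression).** *Let $v,w\in\Pi(A)$ and $\epsilon\ge1/T$. There are a lower envelope $w^\flat$ and an upper envelope $v^\sharp$, each with at most $D_\epsilon(v,w)$ anchors in $A$, such that on $A$,*
$$w^\flat\le w,\qquad v^\sharp\ge v,\qquad(w^\flat-v^\sharp)_+\ge(w-v)_+-6\epsilon.$$

Now fix a completed batch $k$, and write $u=u_k$ and $n=n_k\le T$. Let $I$ be the set of types in the batch and $\mu_n$ their empirical distribution. For $v,w\in\Pi(I)$, define
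$$\Gamma(v,w)=L\Big[\delta^2\mu_n(w>v)+\frac1{n\delta^4}\sum_{j=0}^J\epsilon_j^2D_{\epsilon_j}(v,w)\Big],\qquad\bar\Gamma=\frac{2L^2\delta^2T}{n}.$$
By (2), $\Gamma\le\bar\Gamma$. The penalty $\Gamma(v,w)$ will control the statistical error in comparing $v$ with $v\vee w$.

### 4.3 The cautious step

Let $\sigma_t=-1$ in the first half of the batch and $\sigma_t=1$ in the second half. For a function $\psi$ on $I$, put
$$\hat G(\psi)=\frac2{n\delta}\sum_t\sigma_tY_t\psi(c_t).$$
Let $\Psi_\ell$ be the set of functions $(w_1-v_1)_+-(w_2-v_2)_+$ on $I$, where the $w_i$ are lower envelopes and the $v_i$ are upper envelopes, each with at most $\ell$ anchors in $I$. Then $|\Psi_\ell|\le T^{20\ell}$. Finally, let
$$\Lambda=\{v\in\Pi(I):u\le v\le1-\eta\},$$
and let $C_0$ be a sufficiently large absolute constant.

> **Algorithm 2: Cautious step**
> 1. Let $\hat g:I\to[-1,1]$ be the function of least Euclidean norm satisfying
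> $$|\hat G(\psi)-\mu_n(\hat g\psi)|\le\frac{24}\delta\sqrt{\frac{\ell L\,\mu_n(\psi^2)}n}\qquad\text{for all }\ell\ge1,\ \psi\in\Psi_\ell.\tag{3}$$
> If there is none, return $u$.
> 2. Let $\hat Q(v)=\mu_n\big(\hat g(v-u)+\frac12(v-u)^2\big)$. Call $v\in\Lambda$ *plausible* if
> $$\hat Q(v)\le\hat Q(w)+C_0\Gamma(v,w)\qquad\text{for all }w\in\Lambda\text{ with }w\ge v.$$
> 3. Let $\underline v$ be the pointwise infimum of the plausible policies. Return
> $$u'(c)=u(c)\vee\max_{c'\in I}\big(\underline v(c')-s(c,c')\big).$$

The constant policy $1-\eta$ is plausible, so $\underline v$ is well defined and lies in $\Lambda$. The output $u'$ is fair, equals $\underline v$ on $I$, and satisfies $u\le u'\le1-\eta$. Each step is a semialgebraic operation on finitely many real numbers, so the algorithm is measurable.

The danger is that $\underline v$ is far too low. Different plausible policies can err at different types, and their minimum collects all of these errors. The next lemma shows that the total loss is only logarithmic in the number of policies.

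**Lemma 4.2 (minimum of plausible policies).** *If $v_1,\dots,v_p$ are plausible and $w\in\Lambda$, then*
$$\hat Q(w\wedge v_1\wedge\dots\wedge v_p)\le\hat Q(w)+C_0\bar\Gamma\,(1+\log p).$$

*Proof.* For $B\subseteq\{1,\dots,p\}$ and $i\in B$, let $w_i=w\wedge\bigwedge_{l\in B\setminus\{i\}}v_l$. We first show that
$$\sum_{i\in B}\Gamma(v_i,w_i)\le\bar\Gamma.\tag{4}$$
The sets $\{w_i>v_i\}$ are disjoint, because on the $i$th set $v_i$ is strictly below every other $v_l$ with $l\in B$.

Next, for each $i\in B$ choose a family attaining $D_\epsilon(v_i,w_i)$. If $(c,x)$ belongs to family $i$ and $(c',x')$ to family $l\neq i$, then
$$x\ge v_i(c)\ge v_i(c')-s(c,c')\ge w_l(c')-s(c,c')\ge x'+\epsilon-s(c,c').$$
So the union of the families is $\epsilon$-free, and $\sum_{i\in B}D_\epsilon(v_i,w_i)\le D(\epsilon)$. Together with (2), this gives (4).

Now take the minima in a uniformly random order $\pi$. Let $a_0=w$ and $a_j=a_{j-1}\wedge v_{\pi(j)}$. Since $\hat Q$ is a sum over types, $\hat Q(a\wedge v)+\hat Q(a\vee v)=\hat Q(a)+\hat Q(v)$. Plausibility therefore gives
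$$\hat Q(a_j)-\hat Q(a_{j-1})=\hat Q(v_{\pi(j)})-\hat Q(v_{\pi(j)}\vee a_{j-1})\le C_0\Gamma(v_{\pi(j)},a_{j-1}).$$
Given $B=\{\pi(1),\dots,\pi(j)\}$, the index $\pi(j)$ is uniform in $B$. By (4), the right side has expectation at most $C_0\bar\Gamma/j$. Summing over $j$ proves the lemma, since $a_p$ does not depend on $\pi$. ∎

A sampling argument in Appendix A.3 lets us assume that the support $\mathcal S$ of $\mu$ has at most $T^3$ points. The algorithm does not know $\mathcal S$. Define the true secant slope and the true quadratic model by
$$g(c)=\frac{f(c,u(c)+(k+1)\delta)-f(c,u(c)+k\delta)}\delta,\qquad Q(v)=\mu\Big(g(v-u)+\tfrac12(v-u)^2\Big).$$
Let $v^+$ minimize $Q$ over $\{v\in\Pi(\mathcal S):u\le v\le1-\eta\}$. This is the ideal projected gradient step.

**Proposition 4.1.** *Conditionally on earlier batches, with probability at least $1-8T^{-4}$,*
$$u'\le v^+\text{ on all of }\mathcal S\qquad\text{and}\qquad Q(u')\le Q(v^+)+CL^3\delta^2T/n.$$

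**Theorem 4.1.** *Algorithm 1 satisfies EFTD, is statically fair, and has regret at most $CT\rho(T)L^4$.*

**Proof sketch.** By smoothness, the ideal step stays below the best fair policy capped at $1-\eta$. By Proposition 4.1, so does the actual step. The optimality gap contracts geometrically, up to an error of order $L^3\delta^2T/n_k$. Each of the $O(L)$ batches thus contributes regret $O(L^3\delta^2T)$. Details are in Appendix A.

## 5 Lower bounds and the price of fairness

To see where (1) comes from, spread the population evenly over an $\epsilon$-free family of size $m$, and give each type an unknown slope $\pm\lambda$. Learning one sign costs regret of order $\lambda^{-2}$. Not learning it costs $\lambda\min\{\lambda,\epsilon\}$ on each of $T/m$ visits. Balancing these costs over $\lambda\le1$ gives the minimum in (1).

This calculation ignores that a learner may profit more from a known sign than the benchmark does. An unconstrained learner can do so, and for it we have a weaker bound.

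**Proposition 5.1.** *For every slack function and every $\epsilon\in(0,1]$,*
$$R^{\rm free}(T)\ge\frac TC\min\Big\{\epsilon,\ \epsilon\big(D(\epsilon)/T\big)^{1/4},\ \big(D(\epsilon)/T\big)^{1/2}\Big\}.$$

**Theorem 5.1.** *Every algorithm that satisfies EFTD, or is statically fair, has regret at least $T\rho(T)/(CL^2)$ on some instance.*

**Proof sketch.** The precedents of an EFTD algorithm define a fair policy, namely the least admissible decision for each type. On $m$ types, the algorithm can exceed this policy by at most $m$ in total. So in both cases the learner essentially commits to a fair policy before it sees the type. A chaining argument then bounds the correlation of any such policy with the posterior mean of the signs.

**Proposition 5.2.** *In the setting of Theorem 1.2, $R^{\rm free}(T)\le CL^4\,T^{1-2/\max\{d+4,\,2d\}}$.*

**Proof sketch.** The algorithm learns a coarse piecewise constant policy, measures gradients around it, and takes one shrunken gradient step at every finer resolution. The resulting policy need not be fair, and its gain repays the loss of the first two phases.

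Theorems 4.1 and 5.1 give Theorem 1.1. With Section 2, they also give the last two rows of Theorem 1.2. The first row follows from Proposition 5.2 and from Proposition 5.1, applied with $\epsilon=T^{-1/(d+4)}$ and $\epsilon=T^{-1/d}$.

## 6 Discussion and Conclusion

For smooth, strongly convex costs, one combinatorial parameter of the fairness rule determines the cost of learning fairly, and respecting past decisions adds at most logarithmic factors. Several questions remain.

1. **Computation.** Algorithm 2 is a finite procedure, but we do not know how to implement it in polynomial time for general slacks.
2. **Adaptivity.** The algorithm is tuned to $T$ and to the worst population on $\mathcal C$. It is open whether one algorithm can match the statically fair rate for each $\mu$ separately.
3. **Logarithmic factors.** Our bounds differ by a factor of $\log^6T$. They leave open whether EFTD costs an unbounded factor more than static fairness.
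4. **Richer decisions.** Lemma 4.2 uses that fair policies form a lattice. This can fail when decisions are vectors that different individuals rank differently.

## Appendix A: Analysis for Section 4

### A.1 Proof of Lemma 4.1

We use the theorem of Chvátal and Lovász [6]: every finite directed graph has an independent set from which every vertex is reachable by a directed path of length at most two.

Let $B=\{c\in A:w(c)\ge v(c)+\epsilon\}$. For distinct $c,c'\in B$, draw an arc $c'\to c$ if
$$w(c)<w(c')-s(c,c')+\epsilon.$$
Let $B'$ be an independent set as in the theorem. Independence says that the pairs $(c,w(c)-\epsilon)$, for $c\in B'$, are $\epsilon$-free. Hence $|B'|\le D_\epsilon(v,w)$.

By reachability and the triangle inequality, each $c\in B$ has some $c'\in B'$ with $w(c)\le w(c')-s(c,c')+2\epsilon$. Anchor each $c'\in B'$ at $w(c')$, rounded down to the grid. The resulting lower envelope satisfies $w^\flat\le w$ on $A$, because $w$ is fair. It also satisfies $w^\flat\ge w-3\epsilon$ on $B$.

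For $v$, draw an arc $c'\to c$ in $B$ if $v(c)>v(c')+s(c',c)-\epsilon$. On an independent set, the pairs $(c,v(c))$ are $\epsilon$-free. The same argument, rounding up, gives $v^\sharp\ge v$ on $A$ and $v^\sharp\le v+3\epsilon$ on $B$.

This proves the last inequality of the lemma on $B$. Outside $B$, its right side is negative. ∎

### A.2 Proof of Proposition 4.1

Condition on earlier batches, so that $u$, $g$ and $v^+$ are fixed. Assumption 1.1 gives $|f'|\le1$, so $|g|\le1$. Put $r=g+v^+-u$, and note that $|r|\le2$. Optimality of $v^+$ gives
$$\mu\big(r(v-v^+)\big)\ge0\qquad\text{for all }v\in\Pi(\mathcal S)\text{ with }u\le v\le1-\eta.\tag{5}$$
Expanding the square gives, for any $\chi$,
$$\hat Q(v^++\chi)-\hat Q(v^+)=\mu_n\big(r\chi+\tfrac12\chi^2\big)+\mu_n\big((\hat g-g)\chi\big).\tag{6}$$
The constants in the first three claims are absolute and do not depend on $C_0$.

**Claim A.1 (gradient accuracy).** *With probability at least $1-4T^{-4}$, the function $\hat g$ exists, and for all $v,w\in\Pi(I)$, with $\phi=(w-v)_+$,*
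$$\big|\mu_n((\hat g-g)\phi)\big|\le\tfrac14\mu_n(\phi^2)+C\,\Gamma(v,w).$$

*Proof.* Write $Y_t=b(c_t)+\sigma_t\delta g(c_t)/2+\xi_t$. Here $b(c)$ is the average cost of the two decisions posted for $c$, so $|b|\le1$. Then
$$\hat G(\psi)-\mu_n(g\psi)=\frac2{n\delta}\sum_t\sigma_t\big(b(c_t)+\xi_t\big)\psi(c_t).$$
Pair the $i$th periods of the two halves, and condition on the unordered pairs of types. This fixes $I$, $\mu_n$ and every $\Psi_\ell$. The orders within the pairs remain independent and uniform.

The terms involving $b$ form a Rademacher sum with variance proxy at most $2n\mu_n(\psi^2)$. Given the orders, the noise terms have variance proxy $n\mu_n(\psi^2)$. The displayed difference is therefore sub-Gaussian with variance proxy $12\mu_n(\psi^2)/(n\delta^2)$. So $g$ violates (3) for a given $\psi\in\Psi_\ell$ with probability at most $2T^{-24\ell}$.

By a union bound, $g$ satisfies all of (3) with probability at least $1-4T^{-4}$. In that case $\hat g$ exists and
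$$|\mu_n((\hat g-g)\psi)|\le\frac{48}\delta\sqrt{\ell L\mu_n(\psi^2)/n}\qquad(\psi\in\Psi_\ell).\tag{7}$$
This also holds for $\ell=0$, since $\Psi_0=\{0\}$.

Let $\ell_j=D_{\epsilon_j}(v,w)$ and $p=\mu_n(w>v)$. Let $\phi_j=(w^\flat-v^\sharp)_+$ be given by Lemma 4.1 at scale $\epsilon_j$, so that $0\le\phi_j\le\phi\le\phi_j+6\epsilon_j$. Decompose
$$\phi=\phi_0+\sum_{j=1}^J(\phi_j-\phi_{j-1})+(\phi-\phi_J).$$
We bound the contribution of each part to $|\mu_n((\hat g-g)\phi)|$.

- Since $\phi_0\in\Psi_{\ell_0}$, by (7) it contributes at most $\frac14\mu_n(\phi^2)+C\ell_0L/(n\delta^2)$.
- The $j$th increment lies in $\Psi_{\ell_j}$, is bounded by $12\epsilon_j$, and vanishes where $\phi=0$. By (7) it contributes at most
$$\frac{576\,\epsilon_j}\delta\sqrt{\ell_jLp/n}\le C\Big(\delta^2p+\frac{L\epsilon_j^2\ell_j}{n\delta^4}\Big).$$
- Since $|\hat g-g|\le2$, the remainder contributes at most $24\delta^2p$.

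Summing, and using $\epsilon_0=\delta$ and $J+1\le L$, proves the claim. ∎

**Claim A.2 (from sample to population).** *With probability at least $1-4T^{-4}$, the following holds for every $\ell\ge1$ and every lower envelope $w^\flat$ with at most $\ell$ anchors in $\mathcal S$. For both $\psi=w^\flat-v^+$ and $\psi=(w^\flat-v^+)_+$,*
$$\mu_n\big(r\psi+\tfrac14\psi^2\big)\ge\mu\big(r\psi+\tfrac18\psi^2\big)-C\ell L/n.$$

*Proof.* The function $X=r\psi+\psi^2/4$ satisfies $|X|\le3|\psi|\le3$. By Bernstein's inequality, except with probability $T^{-9\ell}$,
$$\mu(X)-\mu_n(X)\le C\sqrt{\mu(\psi^2)\ell L/n}+C\ell L/n\le\tfrac18\mu(\psi^2)+C\ell L/n.$$
Take a union bound over $\ell$ and over the at most $2T^{5\ell}$ choices of $\psi$. ∎

From now on, assume that both events hold. We will use that $\psi\mapsto r\psi+\psi^2/4$ and $\psi\mapsto r\psi+\psi^2/8$ are $3$-Lipschitz on $[-1,1]$.

**Claim A.3 (no overshooting).** *The restriction of $v^+$ to $I$ is plausible. Consequently $u'\le v^+$ on $\mathcal S$.*

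*Proof.* Let $w\in\Lambda$ with $w\ge v^+$, and let $\phi=w-v^+$. By (6) and Claim A.1,
$$\hat Q(w)-\hat Q(v^+)\ge\mu_n\big(r\phi+\tfrac14\phi^2\big)-C\,\Gamma(v^+,w).$$
Apply Lemma 4.1 on $I$ to $(v^+,w)$ at scale $\epsilon_J$. It gives a lower envelope $w^\flat$ with at most $\ell=D_{\epsilon_J}(v^+,w)$ anchors. Define $\psi=(w^\flat-v^+)_+$ on $\mathcal S$.

All anchor values are at most $1-\eta$, so (5) applies to $v^+\vee w^\flat$ and gives $\mu(r\psi)\ge0$. By Claim A.2,
$$\mu_n\big(r\psi+\tfrac14\psi^2\big)\ge-C\ell L/n.$$
This is also true when $\ell=0$, since then $\psi=0$.

On $I$ we have $0\le\phi-\psi\le12\delta^2\mathbf 1\{\phi>0\}$. Using $\epsilon_J>\delta^2$, we obtain
$$\mu_n\big(r\phi+\tfrac14\phi^2\big)\ge-C\ell L/n-36\delta^2\mu_n(\phi>0)\ge-C\,\Gamma(v^+,w).$$
So $v^+$ is plausible once $C_0$ is large enough, and $\underline v\le v^+$ on $I$.

For $c\in\mathcal S$ and $c'\in I$, fairness of $v^+$ now gives $v^+(c)\ge\underline v(c')-s(c,c')$. Also $v^+\ge u$. Hence $v^+\ge u'$ on $\mathcal S$. ∎

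**Claim A.4 (progress).** $Q(u')\le Q(v^+)+CL\bar\Gamma$.

*Proof.* For each $c\in I$, choose a plausible policy whose value at $c$ is within $\tau$ of $\underline v(c)$. Apply Lemma 4.2 to these at most $T$ policies with $w=v^+$, and let $\tau\to0$. This gives
$$\hat Q(\underline v)\le\hat Q(v^+)+CL\bar\Gamma.$$
Let $\chi=u'-v^+\le0$. By (6), and Claim A.1 for the pair $(\underline v,v^+)$,
$$\mu_n\big(r\chi+\tfrac14\chi^2\big)\le CL\bar\Gamma.$$

Apply Lemma 4.1 on $\mathcal S$ to $(0,u')$ at scale $\epsilon_J$. It gives a lower envelope $w^\flat$ within $12\delta^2$ of $u'$. By (2), this envelope has at most $D(\epsilon_J)\le T\delta^2$ anchors. Claim A.2 with $\psi=w^\flat-v^+$ then yields
$$\mu\big(r\chi+\tfrac18\chi^2\big)\le\mu_n\big(r\chi+\tfrac14\chi^2\big)+72\delta^2+CT\delta^2L/n\le CL\bar\Gamma.$$
By (5), $\mu(r\chi)\ge0$. So $Q(u')-Q(v^+)=\mu(r\chi+\frac12\chi^2)$ is at most four times the left side. ∎

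Claims A.3 and A.4 prove the proposition.

### A.3 Proof of Theorem 4.1

Both fairness properties hold by construction. If $\eta>1/2$, the regret is at most $2T\le8K^2T\delta^2$. So assume $\eta\le1/2$.

*Reduction to finite support.* Draw $T^3$ independent types from $\mu$, and let $\mu'$ be their empirical distribution. Generate $T$ arrivals from $\mu'$ by sampling indices with replacement. With probability at least $1-1/(2T)$ the indices are distinct, and conditionally on this event the arrivals are i.i.d. from $\mu$.

The algorithm's expected total cost under $\mu$ is therefore within $1$ of its expected total cost under $\mu'$, averaged over $\mu'$. The expected optimal fair cost under $\mu'$ is at most the optimal fair cost under $\mu$. So the regret under $\mu$ is at most $1$ plus the average regret under $\mu'$. We may thus assume $|\mathcal S|\le T^3$.

*The capped optimum.* Let $u^\circ$ minimize $F$ over $\{v\in\Pi(\mathcal S):v\le1-\eta\}$. For $x\ge1-\eta$ we have $f'(c,x)\ge-\eta$. Capping a policy at $1-\eta$ therefore raises its cost by at most $\eta^2$, and
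$$F(u^\circ)\le\inf_\Pi F+\eta^2.$$
Since $(u^\circ-\tau)_+$ is feasible for every $\tau>0$, we have $\mu(f'(u^\circ)\mathbf 1\{u^\circ>0\})\le0$. Together with $f'(c,0)\le0$, this gives
$$\mu(f'(u^\circ))\le0.\tag{8}$$

Assume that Proposition 4.1 succeeds in every completed batch. The complementary event contributes at most $2T\cdot8KT^{-4}\le1$ to the regret. In every batch, convexity and smoothness give
$$f'(u)\le g\le f'(u)+\eta.\tag{9}$$

*The iterates stay below $u^\circ$.* This holds for $u_0$. Suppose $u\le u^\circ$, and let $\phi=(v^+-u^\circ)_+$. Applying (5) to $v^+\wedge u^\circ$ gives $\mu(r\phi)\le0$. Optimality of $u^\circ$ against $u^\circ\vee v^+$ gives $\mu(f'(u^\circ)\phi)\ge0$. Where $\phi>0$, (9) and smoothness give
$$r\ge f'(u)+(u^\circ-u)+\phi\ge f'(u^\circ)+\phi.$$
Hence $\mu(\phi^2)\le0$, and $u'\le v^+\le u^\circ$.

*Convergence.* Let $h_k=F(u_k)-F(u^\circ)$, $\theta=\alpha/2$ and $\Delta=u^\circ-u_k\ge0$. By (9) and strong convexity,
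$$Q(v^+)\le Q(u_k+\theta\Delta)\le\theta\,\mu\Big(f'(u_k)\Delta+\eta\Delta+\frac\alpha4\Delta^2\Big)\le\theta\Big(-h_k+\frac{\eta^2}\alpha\Big).$$
Since $u_{k+1}\ge u_k$, smoothness and (9) give $F(u_{k+1})\le F(u_k)+Q(u_{k+1})$. Using Proposition 4.1 and $\eta^2\le CL^2\delta^2$, we get
$$h_{k+1}\le(1-\theta)h_k+CL^3\delta^2T(1+\theta)^{-k}.$$
Multiply by $(1+\theta)^{k+1}$ and note that $(1-\theta)(1+\theta)<1$. As $h_0\le2$, it follows that $n_kh_k\le CL^3\delta^2T$ for all $k<K$.

*The cost of exploration.* Since $u_k\le u^\circ$, (8) gives $\mu(f'(u_k))\le0$. By smoothness, $F(u_k+a)\le F(u_k)+\eta^2$ for $0\le a\le\eta$.

Each policy is posted before the type is drawn, so the expected cost of a period is the expected value of $F$ at the posted policy. The regret is therefore at most
$$K\cdot CL^3\delta^2T+2T\eta^2+2\le CL^4\,T\rho(T).\qquad∎$$

## Appendix B: Analysis for Section 5

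### B.1 Hard instances and proof of Proposition 5.1

Take an $\epsilon$-free family of size $m$. Name its types $1,\dots,m$ and its levels $\bar x_1,\dots,\bar x_m$, and let $\mu$ be uniform on these types. Put
$$a_i=\tfrac14+\tfrac12\bar x_i+\tfrac14\epsilon\in[\tfrac14,\tfrac34].$$
For $i\ne j$ we have $a_i-a_j\ge\epsilon/2-s(i,j)$. So every vector within $\epsilon/4$ of $a$ in each coordinate is fair. It extends to a fair policy on $\mathcal C$ by the lower envelope formula.

Let $0<\lambda\le1/4$, and let $\omega$ be uniform on $\{\pm1\}^m$. Use standard Gaussian noise and the costs
$$f(i,x)=\alpha\Big[\tfrac12(x-a_i)^2-\lambda\omega_i(x-a_i)\Big].$$
These satisfy Assumption 1.1. Costs at other types are irrelevant.

Let $y_t=x_t-a_{c_t}$, $E=\sum_t\mathbb Ey_t^2$ and $\zeta=\min\{\lambda,\epsilon/4\}$. Comparing with the fair policy $a+\zeta\omega$, the regret $R$, averaged over $\omega$, satisfies
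$$\frac R\alpha\ge\frac{T\lambda\zeta}2+\frac E2-\lambda\sum_t\mathbb E[\omega_{c_t}y_t].\tag{10}$$

Let $H_t$ be the history before $c_t$ is drawn, including the algorithm's random seed. Let $M_t=\mathbb E[\omega\mid H_t]$. The likelihood factorizes over types, so the posterior is a product measure. Thus $M_t$ is a martingale that starts at $0$ and changes in at most one coordinate per period.

Write $|\cdot|_2$ for the Euclidean norm. Pinsker's inequality in each coordinate gives $\mathbb E|M_t|_2^2\le2I(\omega;H_t)$, where $I(\cdot\,;\cdot)$ is mutual information. This information is at most the average Kullback–Leibler divergence from the law of $H_t$ under $\omega=0$. By the chain rule, that divergence is at most $\alpha^2\lambda^2E/2$. Therefore
$$\mathbb E|M_t|_2^2\le\lambda^2E.\tag{11}$$

For any algorithm,
$$\lambda\mathbb E[\omega_{c_t}y_t]=\lambda\mathbb E[M_t(c_t)y_t]\le\tfrac14\mathbb Ey_t^2+\lambda^2\,\mathbb E|M_t|_2^2/m.$$
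Take $\lambda=\min\{1/4,(m/4T)^{1/4}\}$. By (11), the last term of (10) is then at most $E/2$, so $R\ge\alpha T\lambda\zeta/2$. Proposition 5.1 follows by taking $m=D(\epsilon)$, or letting $m\to\infty$ if $D(\epsilon)$ is infinite. ∎

### B.2 Proof of Theorem 5.1

We use the following form of Nemirovski's inequality. For a martingale $S_t$ in $\mathbb R^N$ that starts at $0$,
$$\mathbb E|S_t|_\infty^2\le C\log(2N)\sum_{t'<t}\mathbb E|S_{t'+1}-S_{t'}|_\infty^2.\tag{12}$$
It follows by taking $p=2\vee\log N$ and iterating the inequality
$$|x+y|_p^2\le|x|_p^2+\langle\nabla|x|_p^2,y\rangle+(p-1)|y|_p^2,$$
which holds for $p\ge2$ [8].

*Choice of scale.* In this proof only, let $\delta^2$ be the supremum in (1) with the first term $\epsilon$ replaced by $\epsilon/L$. Then $\delta^2\ge\rho(T)/L$ and $T\delta^4\ge1$. As in (2),
$$h^2D(h)\le T\delta^6\qquad\text{whenever }L\delta^2<h\le\delta.\tag{13}$$
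Choose $\epsilon$ attaining at least half of the supremum. Then
$$\epsilon\ge\frac{L\delta^2}2,\qquad D(\epsilon)\ge\frac{T\delta^6}{8\epsilon^2},\qquad D(\epsilon)\ge\frac{T\delta^4}4.$$
Let $\nu=\kappa/L$ for a small absolute constant $\kappa>0$. It suffices to prove that the regret is at least $\nu T\delta^2/C$.

If $\epsilon^2\ge\nu\delta^2$, Proposition 5.1 already gives regret at least $\sqrt\nu\,T\delta^2/C$. So assume $\epsilon^2<\nu\delta^2$, and use the instances of B.1 with
$$m=\Big\lceil\frac{T\delta^6}{8\epsilon^2}\Big\rceil\le D(\epsilon),\qquad\lambda=\frac{\nu\delta^2}\epsilon.$$
Then $\epsilon<\lambda\le1/4$, so $\zeta=\epsilon/4$. Moreover,
$$m\le\frac{2T\delta^6}{\epsilon^2}\le\frac{8T\delta^2}{L^2},\qquad\frac{\lambda^2}m\le\frac{8\nu^2}{T\delta^2}.\tag{14}$$

*Reduction to fair policies.* For a statically fair algorithm, let $w_t$ be the posted policy. For an EFTD algorithm, let
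$$w_t(c)=0\vee\max_{t'<t}\big(x_{t'}-s(c,c_{t'})\big).$$
In both cases $w_t$ is fair and is determined by $H_t$.

Let $e_t=x_t-w_t(c_t)$. In the first case $e_t=0$. In the second case $0\le e_t\le w_{t+1}(c_t)-w_t(c_t)$, and each $w_t(i)$ is nondecreasing in $t$ and lies in $[0,1]$. So in both cases $0\le e_t\le1$ and $\sum_te_t\le m$.

Put $z_t=w_t-a\in\mathbb R^m$, so that $y_t=z_t(c_t)+e_t$. Since $c_t$ is uniform and independent of $(\omega,H_t)$,
$$\sum_t\mathbb E[\omega_{c_t}y_t]\le m+\frac1m\sum_t\mathbb E\langle\omega,z_t\rangle,\qquad\frac1m\sum_t\mathbb E|z_t|_2^2\le2E+2m.\tag{15}$$

*Chaining.* Let $h_j=2^{-j}\delta$ for $0\le j\le J$, where $J$ is now the last index with $h_J>2\epsilon$. Then (13) holds for every $h_j$. Also $h_J\le4\epsilon$ and $J+1\le L$.

Apply Lemma 4.1 to $(0,w_t)$ at scale $h_j$, and let $z_t^j$ be the resulting lower envelope minus $a$. For $j=0$, additionally move each coordinate towards zero by $6h_0$, stopping at zero. Then:

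- $|z_t-z_t^j|_\infty\le12h_j$ for every $j$;
- $|z_t^0|_2\le|z_t|_2$;
- $z_t^j$ is determined by $H_t$ and lies in a fixed set of size at most $T^{5D(h_j)}$.

For a fixed vector $z$, the variable $\big(\lambda\langle\omega,z\rangle-|z|_2^2/8\big)/(4\lambda^2)$ has exponential moment at most $1$. The expected maximum of $N$ such variables is therefore at most $\log N$. Since $D(\delta)\le T\delta^4$,
$$\lambda\,\mathbb E\langle\omega,z_t^0\rangle\le\tfrac18\mathbb E|z_t|_2^2+20\lambda^2LT\delta^4.\tag{16}$$

For $j\ge1$, the increment $z_t^j-z_t^{j-1}$ lies in a fixed set $Z_j$ of at most $T^{10D(h_j)}$ vectors, each with sup norm at most $36h_j$. Apply (12) to the martingale $(\langle M_t,z\rangle)_{z\in Z_j}$. Because $M_t$ changes in one coordinate at a time, the increments of this martingale have sup norm at most $36h_j|M_{t+1}-M_t|_2$. By orthogonality of martingale increments, (11) and (13),
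$$\mathbb E\langle\omega,z_t^j-z_t^{j-1}\rangle=\mathbb E\langle M_t,z_t^j-z_t^{j-1}\rangle\le Ch_j\sqrt{D(h_j)L}\;\lambda\sqrt E\le C\lambda\delta^3\sqrt{TLE}.$$
For the remainder, Cauchy–Schwarz, (11) and (14) give
$$\mathbb E\langle\omega,z_t-z_t^J\rangle=\mathbb E\langle M_t,z_t-z_t^J\rangle\le48\epsilon\sqrt m\,\lambda\sqrt E\le C\lambda\delta^3\sqrt{TE}.$$

*Conclusion.* Sum these bounds over $j$ and $t$, and use (14), (15) and (16):
$$\lambda\sum_t\mathbb E[\omega_{c_t}y_t]\le\frac m2+\frac E4+160\nu^2LT\delta^2+C\nu^2L^{3/2}\delta\sqrt{TE}.$$
The last term is at most $E/4+C\nu^4L^3T\delta^2$. Substituting into (10), the terms in $E$ cancel, and
$$\frac R\alpha\ge T\delta^2\Big(\frac\nu8-160\nu^2L-C\nu^4L^3-\frac4{L^2}\Big).$$
For $\kappa$ small and $T$ large, this is at least $\nu T\delta^2/16\ge\kappa T\rho(T)/(16L^2)$. ∎

### B.3 Proof of Proposition 5.2

Let $n=\lfloor T/3\rfloor$. In this proof, $\delta$ is the smallest power of $1/2$ that is at least $n^{-1/\max\{d+4,2d\}}$. Let $\epsilon_j=2^{-j}\delta$ for $0\le j\le J$, where $\epsilon_J=\delta^2$. Let $\mathcal P_j$ be the dyadic partition of $[0,1]^d$ into cubes of side $\epsilon_j$, and put $k_j=n/|\mathcal P_j|$. The choice of $\delta$ gives
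$$k_j\ge\epsilon_j^4/\delta^8\ge1.\tag{17}$$

Extend each $f(c,\cdot)$ to $\mathbb R$ by its tangents at $0$ and $1$. The extension is convex and $1$-smooth, and clipping a decision to $[0,1]$ never raises its cost. We ignore cubes of zero mass in the analysis.

*Phase 1 ($n$ periods).* Run Algorithm 1 with the slack that is $0$ within each cube of $\mathcal P_0$ and $1$ otherwise. Its fair policies are those that are constant on these cubes, and its free families have size at most $|\mathcal P_0|\le n\delta^4$. Let $\bar u$ be the best such policy. By Theorem 4.1, the expected cost of this phase is at most $nF(\bar u)+Cn\delta^2L^4$.

Let $u$ be the average of the posted policies, clipped to $[\delta,1-\delta]$. Then $F(\bar u)\le F(u)$, and strong convexity gives
$$\mathbb E\|u-\bar u\|^2\le C\delta^2L^4.\tag{18}$$

*Phase 2 ($n$ periods).* Play $u(c_t)+\sigma_t\delta$, where the $\sigma_t$ are now independent uniform signs. Given $u$, each period costs at most $F(u)+\delta^2$ in expectation. For a cube $A$, let $N_A$ be the number of arrivals in $A$ during this phase, and let $S_A=\sum_{t:c_t\in A}\sigma_tY_t/\delta$.

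*Phase 3 (remaining periods).* For $1\le j\le J$, let $a_j=\epsilon_j^2/\delta^2\le1$, and define
$$b_j=-\frac{a_jS_A}{\max\{N_A,k_j\}}\qquad\text{on each }A\in\mathcal P_j.$$
Play the policy $\hat u=u+\frac1J\sum_{j=1}^Jb_j$, clipped to $[0,1]$.

*The gain in Phase 3.* Condition on $u$. For $A\in\mathcal P_j$, let $g_A$ be the $\mu$-average of $f'(u)$ over $A$, and let $q_A=\mathbb E\min\{1,N_A/k_j\}$. Since $\min\{1,x\}\ge1-e^{-x}$ and $k_j\ge1$,
$$q_A\ge1-e^{-n\mu(A)/(2k_j)}\ge\tfrac13\min\{1,|\mathcal P_j|\mu(A)\}.$$
Consequently
$$\sum_{A\in\mathcal P_j}\mu(A)/q_A\le6.\tag{19}$$

Given $N_A$, the sum $S_A$ has i.i.d. terms with variance at most $2/\delta^2$. Their mean $\tilde g_A$ satisfies $|\tilde g_A-g_A|\le\delta$. Hence on $A$, by (17),
$$\mathbb E\big[g_Ab_j+\tfrac12b_j^2\big]\le a_jq_A\big(-g_A\tilde g_A+\tfrac12\tilde g_A^2\big)+\frac{a_j^2}{k_j\delta^2}\le-\tfrac12a_jq_Ag_A^2+2\delta^2.$$
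Put
$$V_j=\sum_{A\in\mathcal P_j}\mu(A)q_Ag_A^2,\qquad V=\frac1{2J}\sum_{j=1}^Ja_jV_j.$$
Convexity and smoothness give
$$\mathbb E[F(\hat u)\mid u]\le\frac1J\sum_{j=1}^J\mathbb E[F(u+b_j)\mid u]\le F(u)-V+2\delta^2.\tag{20}$$

*The loss of $u$.* Let $u^*$ be any fair policy. On each cube of $\mathcal P_j$, let $u^j$ equal the value of $u^*$ at the center. Then $|u^*-u^j|\le\epsilon_j$ and $|u^j-u^{j-1}|\le\epsilon_j$. By strong convexity,
$$F(u)-F(u^*)\le\mu\big(f'(u)(u-u^*)\big)-\frac\alpha2\|u-u^*\|^2.$$
Write $u-u^*=(u-u^0)-\sum_{j=1}^J(u^j-u^{j-1})+(u^J-u^*)$, and bound the three parts of the linear term.

- On each $A\in\mathcal P_0$, the average of $f'(\bar u)$ is zero by Assumption 1.1, so $|g_A|\le|u-\bar u|$ there. The first part thus contributes at most $\|u-\bar u\|\,(\|u-u^*\|+\delta)$.
- By Cauchy–Schwarz and (19), the $j$th increment contributes at most $\epsilon_j\sqrt{6V_j}\le a_jV_j/(6J)+9J\delta^2$.
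- The last part contributes at most $\delta^2$.

Together these give
$$F(u)-F(u^*)\le V/3+C\|u-\bar u\|^2+CJ^2\delta^2.\tag{21}$$

Adding the three phases and using (20), the regret against $u^*$ is at most
$$T\,\mathbb E[F(u)-F(u^*)]-(T-2n)\,\mathbb EV+CT\delta^2L^4.$$
Since $V\ge0$ and $T-2n\ge T/3$, inequalities (18) and (21) bound this by $CT\delta^2L^4$, which is the claimed rate. ∎
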